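# Counting the Local Minima of a Pi-Sigma Neural Network with Inner-Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*— The strong convergence theorem for pi-sigma networks with inner-penalty assumes that the error function has finitely many stationary points. We ask how many there are. Suppose that the $J$ training inputs admit $R$ linearly separable dichotomies. We show that a stationary network has at most $R/2$ different summing units up to sign, however large its order $N$ is. As $N\to\infty$, the number of local minima is asymptotic to $2^{-J}R^N$ when the penalty coefficient is below a critical value, and it is exponentially smaller above that value. Up to symmetry the number is polynomial in $N$, and we find its leading term. For inputs in general position the critical value is given in closed form.**

***Index Terms*— Pi-sigma neural network, inner-penalty, stationary points, local minima, hyperplane arrangement, phase transition**

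## I. INTRODUCTION

The pi-sigma network of Shin and Ghosh [1] multiplies the outputs of $N$ linear summing units and applies an activation function to the product. The inner-penalty [2] charges each unit for its squared responses to the training inputs. Mohamed et al. [3] combine the two and study gradient training with momentum. Their strong convergence theorem assumes that the error function has finitely many stationary points in a region containing the iterates. It is natural to ask what this finite number is. How many local minima does a given training set produce, and how does the answer depend on the order and the penalty?

Several counts are available for other networks. Sontag [4] proved generic finiteness and upper bounds for sigmoidal networks. Algebraic upper bounds for linear and polynomial networks appear in [5,6], and specially constructed problems with exponentially many local minima appear in [7,8]. Two results on weight decay are closest to ours. Boursier et al. [9] divide the weight space of a wide ReLU network according to the dichotomies realized by its units, and show that most cells contain a global minimum and no spurious one. In [10] a uniform finiteness argument bounds the number of distinct neurons at a stationary point, independently of the width, for networks that add their hidden units. These results do not give an asymptotic formula for the number of local minima on a prescribed training set, and we know of no such formula for pi-sigma networks.

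We obtain one without any randomness or genericity assumption on the data. It is governed by Cover's number of linearly separable dichotomies [11] and has a sharp transition in the penalty coefficient. For the XOR problem, for example, there are $(1+o(1))14^N/16$ local minima when the coefficient is below a critical value close to $0.039$, and exponentially fewer above it.

The proof starts from the observation that, with few exceptions, the units of a stationary network are critical points of one function attached to a hyperplane arrangement. For positive coefficients this function was studied by Aomoto and Forrester [12], and recently by Martínez and Ortega-Moreno [13] in their solution of the polarization problem. Lemma 1(ii) below is known from that setting. Lemma 2 adapts Varchenko's orthogonality of critical points [14], uses a theorem of Orlik and Terao [15], and is a relative of the identities in [12,13]. Products over all critical points, like the one behind Theorem 4, are studied in [16]. Our contribution is the counting theory for the network.

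Section II describes the network and defines the critical penalty. Section III states the results, Section IV proves them, and Section V concludes. Throughout, $\|\cdot\|$ is the Euclidean or Hermitian norm, and the product $u\cdot v=\sum u_iv_i$ is bilinear even for complex vectors.

## II. PI-SIGMA NETWORK WITH INNER-PENALTY AND ITS CRITICAL COEFFICIENT

Let $\{\xi^j,o^j\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$ be the training set. Put $g(t)=1/(1+e^{-t})$ and $g_j(t)=\frac12(o^j-g(t))^2$. For weights $W=(w_1,\dots,w_N)$ and $\lambda>0$, the error function of [3] is

$$E(W)=\sum_{j=1}^Jg_j(\psi_j)+\frac\lambda2\sum_{j=1}^J\sum_{k=1}^N(w_k\cdot\xi^j)^2,\qquad \psi_j=\prod_{k=1}^N(w_k\cdot\xi^j).\tag{1}$$

Let $X$ be the matrix with rows $\xi^j$, assumed to have rank $p$. We use the coordinates $x_j=(X^TX)^{-1/2}\xi^j$ and $v_k=(X^TX)^{1/2}w_k$, and call the $v_k$ the *units*. Then

$$E=\sum_jg_j(\psi_j)+\frac\lambda2\sum_k\|v_k\|^2,\qquad\psi_j=\prod_k(x_j\cdot v_k).\tag{2}$$

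The set $\Omega$ of stationary points is given by

$$v_k=\sum_jb_{kj}x_j,\qquad b_{kj}=-\frac1\lambda g_j'(\psi_j)\prod_{l\ne k}(x_j\cdot v_l),\qquad 1\le k\le N.\tag{3}$$

The *multipliers* of a stationary point are the numbers

$$c_j=-\frac1\lambda\psi_jg_j'(\psi_j)=b_{kj}\,(x_j\cdot v_k),\tag{4}$$

which do not depend on $k$. By (3), every unit satisfies $\|v_k\|^2=\sum_jc_j$.

The function $E$ is invariant under the group $\Gamma$ generated by permutations of the units and sign changes of an even number of them. Let $M_N(\lambda)$ be the number of connected components of $\Omega$ that contain a local minimizer. Let $K_N(\lambda)$ be the number of $\Gamma$-orbits of these components. When $\Omega$ is finite, $M_N$ is the number of local minimizers. In that case $K_N$ is the number of different functions they compute, by unique factorization and the equality of the norms $\|v_k\|$.

The hyperplanes $x_j^\perp$ divide $\mathbb R^p$ into open *chambers*. We identify a chamber with its sign vector $\sigma=(\operatorname{sign}x_j\cdot v)_j$, which is a linearly separable dichotomy of the inputs. Let $\mathcal T$ be the set of chambers, and put $R=|\mathcal T|$ and $r=R/2$. If any $p$ inputs are independent, then [11]

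$$R=2\sum_{i=0}^{p-1}\binom{J-1}{i}.\tag{5}$$

For $c\in(0,\infty)^J$, the function

$$\Phi_c(v)=\frac12\|v\|^2-\sum_jc_j\log|x_j\cdot v|\tag{6}$$

is strictly convex on each chamber $\sigma$ and has a unique minimizer $v_\sigma(c)$ there. Let $\Delta$ be the open $(r-1)$-dimensional simplex of probability vectors $\nu$ on $\mathcal T$ with $\nu_\sigma=\nu_{-\sigma}>0$. Let $\bar\nu$ be the uniform vector. For $\nu\in\Delta$ define

$$L_\nu(c)=\Big(\sum_{\sigma\in\mathcal T}\nu_\sigma\log|x_j\cdot v_\sigma(c)|\Big)_{j=1}^J.\tag{7}$$

Lemma 3 shows that $L_\nu$ has exactly one zero $c(\nu)$, which is continuous in $\nu$. It does not involve the targets.

For targets $o^j\in[0,1]\setminus\{\frac12\}$, put

$$y_j=\operatorname{sign}(o^j-\tfrac12),\qquad\theta_j=\max\{o^j,1-o^j\},\qquad T_j=g^{-1}(\theta_j)\in(0,\infty],$$

and

$$h_j(t)=t\,(\theta_j-g(t))\,g'(t)=\frac{\theta_j\,te^t(1-e^{t-T_j})}{(1+e^t)^3}.\tag{8}$$

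This function is positive exactly on $(0,T_j)$. It tends to zero at both ends of that interval and satisfies $(\log h_j)''\le-t^{-2}$ inside it. Hence it attains its maximum $H_j$ at a single point $\tau_j$, with $h_j'>0$ on $(0,\tau_j)$ and $h_j'<0$ on $(\tau_j,T_j)$. Since $g_j(y_jt)=\frac12(\theta_j-g(t))^2$, formula (4) becomes

$$\lambda c_j=h_j(y_j\psi_j).\tag{9}$$

Finally, set

$$\Lambda(\nu)=\min_{1\le j\le J}\frac{H_j}{c_j(\nu)},\qquad\lambda_c=\Lambda(\bar\nu).\tag{10}$$

## III. MAIN RESULTS

We use three conditions.

**(A1)** $p\ge2$, the inputs span $\mathbb R^p$, and any two of them are linearly independent.

**(A2)** $o^j\in[0,1]$ and $o^j\ne\frac12$ for all $j$.

**(A3)** Any $p$ inputs are linearly independent.

With the bias coordinate $\xi_p=-1$ of [3], pairwise independence only means that the inputs are distinct. Spanning is necessary for $\Omega$ to be finite, and can be arranged by restricting the weights to the span of the inputs. Condition (A2) includes binary labels. Condition (A3) is used only in Theorem 4.

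**Theorem 1.** Assume (A1), and let $N\ge1$, $\lambda>0$ and the real targets be arbitrary.

(i) At every stationary point the units take at most $r$ values up to sign.

(ii) The set $\Omega$ has at most $CR^N$ connected components, and they form at most $CN^{r-1}$ orbits. Here $C$ depends only on $J$ and $p$.

(iii) For almost every target vector, $\Omega$ is finite.

**Theorem 2.** Assume (A1) and (A2). For each $\varepsilon>0$ there are constants $C$ and $q\in(0,1)$, independent of $N$ and $\lambda$, such that

$$\big|M_N(\lambda)-2^{-J}R^N\big|\le C(qR)^N\qquad\text{if }0<\lambda\le\lambda_c-\varepsilon,\tag{11}$$

$$M_N(\lambda)\le C(qR)^N\qquad\text{if }\lambda\ge\lambda_c+\varepsilon.\tag{12}$$

In case (11), all but at most $C(qR)^N$ of the counted components are single points with positive definite Hessian and exactly $r$ units up to sign, at which $\operatorname{sign}\psi_j=y_j$ for all $j$.

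Moreover, fix $\lambda<\lambda_c$ and $\eta>0$. At all but an exponentially small fraction of these points, every unit lies within $\eta$ of one of the vectors $v_\sigma(c(\bar\nu))$.

Thus a typical local minimum classifies the training set correctly, although the limiting positions of its units depend on neither the labels nor $\lambda$. The labels are stored in the parities of the multiplicities of the units. For fixed $\lambda$ its penalty grows linearly in $N$, while $E(0)\le J/8$, so almost all local minima are spurious.

**Theorem 3.** Assume (A1) and (A2). Let $\varphi(\lambda)$ be the fraction of the volume of $\Delta$ on which $\Lambda(\nu)>\lambda$. At every continuity point of the nonincreasing function $\varphi$,

$$\lim_{N\to\infty}\frac{K_N(\lambda)}{N^{r-1}}=\frac{\varphi(\lambda)}{2^{J-1}(r-1)!}.\tag{13}$$

Furthermore, $\varphi(\lambda)=1$ for all sufficiently small $\lambda$.

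Consequently the bound in Theorem 1(i) and both growth rates in Theorem 1(ii) are attained on every training set satisfying (A1) and (A2).

For $I\subset\{1,\dots,J\}$ put $G_I=\det(x_i\cdot x_l)_{i,l\in I}$, with $G_\emptyset=1$. These are the principal minors of the hat matrix $X(X^TX)^{-1}X^T$.

**Theorem 4.** Assume (A1)–(A3), and put

$$\alpha=2\sum_{i=0}^{p-2}\binom{J-2}{i},\qquad D_j=\prod_{I\not\ni j,\ |I|\le p-1}\frac{G_{I\cup\{j\}}}{G_I}.\tag{14}$$

Then

$$\lambda_c=\Big(\sum_{i=1}^JD_i^{-1/\alpha}\Big)^{1-\alpha/r}\min_{1\le j\le J}H_jD_j^{1/\alpha}.\tag{15}$$

**Example.** For XOR with a bias, $J=4$, $p=3$, $R=14$ and $\alpha=6$. Here $G_I=1-|I|/4$, so $D_j=1/36$. With binary targets,

$$\lambda_c=9^{-1/7}\max_{t>0}\frac{te^t}{(1+e^t)^3}\approx0.039 .$$

Below this value $M_N\sim14^N/16$. For small $\lambda$ we also have $K_N\sim N^6/5760$.

## IV. PROOFS

Condition (A1) is assumed throughout, and (A2) wherever $y_j$ or $h_j$ appears. For a nonempty set $S\subset\{1,\dots,J\}$, let $R(S)$ be the number of chambers of the hyperplanes $x_j^\perp$, $j\in S$. Each further hyperplane cuts at least one chamber and its opposite. Hence

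$$R\ge R(S)+2(J-|S|).\tag{16}$$

Each $x_j^\perp$ contains a point lying on no other hyperplane. So there are two chambers whose sign vectors differ only in entry $j$. We call them *adjacent across $j$*.

For $c\in(\mathbb C\setminus\{0\})^S$ consider the equation

$$v=\sum_{j\in S}\frac{c_jx_j}{x_j\cdot v},\qquad v\in\mathbb C^p,\quad x_j\cdot v\neq0\ \ (j\in S),\tag{17}$$

and the matrices

$$A(v,v')=\mathrm{Id}+\sum_{j\in S}\frac{c_j\,x_jx_j^T}{(x_j\cdot v)(x_j\cdot v')},\qquad A(v)=A(v,v).\tag{18}$$

In the real case, (17) says that $\nabla\Phi_c(v)=0$, and $A(v)$ is the Hessian of $\Phi_c$. Subtracting the equations for two solutions $v,v'$ gives

$$A(v,v')(v-v')=0.\tag{19}$$

The multipliers of a stationary point may be negative, so we first study (17) without a sign condition.

**Lemma 1.**

(i) Every solution of (17) satisfies $v\cdot v=\sum c_j$ and $\|v\|^2\le\sum|c_j|$. There are finitely many solutions. This part holds for arbitrary real vectors $x_j$.

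(ii) If all $c_j>0$, the solutions are real, and each of the $R(S)$ chambers contains exactly one.

(iii) There are always at most $R(S)$ solutions.

(iv) If $|S|=J$ and there are $R$ solutions, then $\det A(v)\ne0$ at each of them.

**Proof.** (i) Multiply (17) by $v$ and by $\bar v$, and use $|x_j\cdot\bar v|=|x_j\cdot v|$. This gives the identity and the bound. The solution set is constructible. By Chevalley's theorem its coordinate projections are constructible subsets of $\mathbb C$. They are bounded, so they are finite.

(ii) Multiply (17) by $\operatorname{Im}v$ and take imaginary parts:

$$\|\operatorname{Im}v\|^2=-\sum_{j\in S}c_j\frac{(x_j\cdot\operatorname{Im}v)^2}{|x_j\cdot v|^2}.$$

Hence $v$ is real. On each chamber $\Phi_c$ is strictly convex and tends to $+\infty$ at the boundary and at infinity. It therefore has exactly one critical point there.

(iii) The set of $c$ with at least $m$ solutions is constructible. It is also open, because an isolated zero of a holomorphic map in $p$ variables with values in $\mathbb C^p$ persists under small perturbations. A nonempty open constructible set contains the complement of an algebraic hypersurface, and so meets the positive orthant. By (ii), the set is empty for $m=R(S)+1$.

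(iv) Since the $x_j$ span, the derivative of (17) with respect to $c$ is onto. Thus the solution pairs $(v,c)$ form a complex manifold of dimension $J$. Suppose that $A(v)z=0$ with $z\ne0$. Then $(z,0)$ is a tangent vector annihilated by the projection $(v,c)\mapsto c$. An injective holomorphic map between manifolds of equal dimension has invertible derivative, so this projection is not injective on any neighborhood of $(v,c)$. Hence there are coefficients $c'$ arbitrarily close to $c$ with two solutions close to $v$. The other $R-1$ solutions persist, which contradicts (iii). ∎

The next identity will force the multipliers to be positive at most local minima.

**Lemma 2.** Let $c\in(\mathbb R\setminus\{0\})^J$, and suppose that (17) has $R$ real solutions $u_1,\dots,u_R$. Then

$$\sum_{a=1}^R\frac1{(x_i\cdot u_a)(x_j\cdot u_a)\det A(u_a)}=\frac{\delta_{ij}}{c_j\|x_j\|^2}.\tag{20}$$

**Proof.** Let $\mathcal I$ be the family of sets $I$, including $\emptyset$, for which $(x_j)_{j\in I}$ is independent. Put $f_I(v)=\prod_{j\in I}(x_j\cdot v)^{-1}$ and $f(v)=(f_I(v))_{I\in\mathcal I}$. Let $\mathcal F\subset\mathbb R^{\mathcal I}$ be the span of the vectors $f(v)$ with $v$ real. The theorem of Orlik and Terao [15] states that the functions $f_I$, $I\in\mathcal I$, span a space whose dimension is the number of chambers. Thus $\dim\mathcal F=R$.

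The space $\mathcal F$ is the annihilator of the linear relations among the $f_I$. Such a relation splits into homogeneous parts. The functions $1/(x_j\cdot v)$ are independent because their poles are different. So no relation involves $f_{\{j\}}$, and the coordinate vector $e_{\{j\}}$ belongs to $\mathcal F$.

Define a symmetric bilinear form on $\mathbb R^{\mathcal I}$ by

$$\langle z,z'\rangle=\sum_{I\in\mathcal I}G_I\Big(\prod_{j\in I}c_j\Big)z_Iz_I'.$$

Apply $\det(\mathrm{Id}+BB')=\det(\mathrm{Id}+B'B)$ to (18) and expand in principal minors. The result is

$$\det A(v,v')=\langle f(v),f(v')\rangle .$$

By (19), the vectors $f(u_a)$ are pairwise orthogonal for this form. By Lemma 1(iv), $\langle f(u_a),f(u_a)\rangle=\det A(u_a)\ne0$. They therefore form an orthogonal basis of $\mathcal F$, and

$$\langle e_{\{i\}},e_{\{j\}}\rangle=\sum_a\frac{\langle e_{\{i\}},f(u_a)\rangle\langle e_{\{j\}},f(u_a)\rangle}{\det A(u_a)}.$$

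Dividing by $c_ic_j\|x_i\|^2\|x_j\|^2$ gives (20). ∎

For $0<\delta<1/R$, let $\Delta_\delta$ be the compact set $\{\nu\in\Delta:\min_\sigma\nu_\sigma\ge\delta\}$.

**Lemma 3.** For $\nu\in\Delta$, the map $L_\nu$ is a diffeomorphism of $(0,\infty)^J$ onto $\mathbb R^J$, and $L_\nu^{-1}(s)$ is jointly continuous in $(\nu,s)$. If $\nu\in\Delta_\delta$ and $s=L_\nu(c)$, then the Jacobian $Q$ of $L_\nu$ at $c$ is symmetric, and

$$Q\succeq\delta\operatorname{diag}(1/c_1,\dots,1/c_J),\tag{21}$$

$$\max_j\log c_j\le C_1+2\|s\|_\infty,\qquad\max_j|\log c_j|\le C_2(1+\|s\|_\infty).\tag{22}$$

Here $C_1$ depends only on the inputs, and $C_2$ only on the inputs and $\delta$.

**Proof.** Write $v_\sigma=v_\sigma(c)$. Differentiating (17) gives $\partial v_\sigma/\partial c_j=A(v_\sigma)^{-1}x_j/(x_j\cdot v_\sigma)$. Hence $Q$ is symmetric, and for $z\in\mathbb R^J$,

$$z^TQz=\sum_\sigma\nu_\sigma\,d_\sigma^TA(v_\sigma)^{-1}d_\sigma,\qquad d_\sigma=\sum_j\frac{z_jx_j}{x_j\cdot v_\sigma}.$$

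All eigenvalues of $A(v_\sigma)$ are at least $1$, so the largest is at most the determinant. By Lemma 2,

$$z^TQz\ge\delta\sum_\sigma\frac{\|d_\sigma\|^2}{\det A(v_\sigma)}=\delta\sum_j\frac{z_j^2}{c_j}.$$

This is (21).

Fix a vector $z_\sigma$ of norm one in each chamber. Multiplying (17) by $z_\sigma$ gives

$$\sum_jc_j\frac{x_j\cdot z_\sigma}{x_j\cdot v_\sigma}=v_\sigma\cdot z_\sigma\le\Big(\sum_ic_i\Big)^{1/2}.$$

Every term on the left is positive. If $c_j$ is the largest coefficient, it follows that $|x_j\cdot v_\sigma|\ge|x_j\cdot z_\sigma|\sqrt{c_j/J}$ for all $\sigma$. Taking logarithms and averaging with respect to $\nu$ proves the first bound in (22).

Now let $j$ be arbitrary. Take $\sigma,\sigma'$ adjacent across $j$, and put $d=v_\sigma-v_{\sigma'}\ne0$. By (19),

$$\|d\|^2+\sum_i\frac{c_i(x_i\cdot d)^2}{(x_i\cdot v_\sigma)(x_i\cdot v_{\sigma'})}=0 .$$

Only the term $i=j$ can be negative. Therefore $|x_j\cdot v_\sigma|\,|x_j\cdot v_{\sigma'}|\le c_j\|x_j\|^2$. In (7), use this bound for weight $\delta$ on each of these two chambers, and use Lemma 1(i) for all the remaining weight. We obtain

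$$s_j\le\delta\log(c_j\|x_j\|^2)+\log\max\Big\{1,\ \|x_j\|\Big(\sum_ic_i\Big)^{1/2}\Big\}.$$

Together with the first bound in (22), this proves the second.

A map with positive definite Jacobian on a convex open set is an injective local diffeomorphism. By (22), $L_\nu$ is also proper, so its image is both open and closed in $\mathbb R^J$. Thus it is onto. Joint continuity of the inverse follows from the implicit function theorem. ∎

We now return to the network. A *word* is a sequence $\omega=(\sigma^1,\dots,\sigma^N)\in\mathcal T^N$. Its *type* is the point $\nu$ of the closed simplex $\bar\Delta$ given by

$$\nu_\sigma=\frac{\#\{k:\sigma^k=\pm\sigma\}}{2N}.$$

A word is *admissible* if the entrywise product of its letters is $y=(y_1,\dots,y_J)$.

Let $\Omega_\omega$ be the set of stationary points such that $v_k=v_l$ whenever $\sigma^k=\sigma^l$, and $v_k=-v_l$ whenever $\sigma^k=-\sigma^l$. In this definition the letters serve only as labels, and $v_k$ need not lie in the chamber $\sigma^k$.

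A stationary point is *regular* if all its multipliers are positive. In that case (3) and (4) give $v_k=v_{\sigma^k}(c)$, where $\sigma^k$ is the chamber containing $v_k$. We call the resulting $\omega$ the word of the point. The point belongs to $\Omega_\omega$. By (9) it satisfies $0<y_j\psi_j<T_j$, so its word is admissible.

**Lemma 4.**

(i) A stationary point has at most $r$ units up to sign. Hence $\Omega=\bigcup_\omega\Omega_\omega$.

(ii) Let $U\subset\Delta_\delta$ and $N\ge1/\delta$. Every local minimizer either is regular with a word of type in $U$, or belongs to some $\Omega_\omega$ whose type is outside $U$.

**Proof.** (i) Let $S=\{j:c_j\ne0\}$. If $S$ is empty, all units are zero, since $\|v_k\|^2=\sum c_j$.

Otherwise, call $k$ *exceptional* if $b_{kj}\ne0$ for some $j\notin S$. By (3) and (4), $k$ is then the only index with $x_j\cdot v_k=0$. So there are at most $J-|S|$ exceptional indices. All other units solve (17). The solutions are nonzero and come in opposite pairs. By Lemma 1(iii) and (16), the number of units up to sign is at most

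$$\tfrac12R(S)+J-|S|\le r .$$

Label the classes of units by different pairs $\pm\sigma$. This produces a word $\omega$ with $W\in\Omega_\omega$.

(ii) Take the word just constructed. If some pair $\pm\sigma$ occurs at most once, its type is outside $\Delta_\delta$, and we are done.

Otherwise there are exactly $r\ge2$ units up to sign, each occurring at least twice. Then $S$ is nonempty and no index is exceptional. The units and their negatives are $R$ real solutions of (17). Lemma 1(iii) and (16) force $|S|=J$.

Given $k$, choose $l\ne k$ with $v_l=\pm v_k$. Replace these two units by $v_k+tz$ and $\pm(v_k-tz)$. This multiplies $\psi_j$ by $1-t^2(x_j\cdot z)^2/(x_j\cdot v_k)^2$, so $E$ changes by

$$\lambda t^2z^TA(v_k)z+O(t^4).$$

At a local minimizer, $A(v_k)=A(-v_k)$ is therefore positive semidefinite. By Lemma 1(iv) its determinant is positive. Formula (20) with $i=j$ now gives $c_j>0$ for every $j$. So the point is regular, and one of the two alternatives holds according to the type of its own word. ∎

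For the next lemma we use Wilkie's theorem [17] that the real field with exponentiation is o-minimal. In particular, the members of a definable family of sets have a uniformly bounded number of connected components [18].

**Lemma 5.** Each $\Omega_\omega$ has at most $C_3$ connected components, where $C_3$ depends only on $J$ and $p$.

**Proof.** Choose a representative of each of the $r$ pairs $\pm\sigma$. Let $m_a$ be the number of letters in the $a$-th pair. Let $e=\pm1$ be the product of the signs of the letters relative to these representatives. A point of $\Omega_\omega$ is described linearly by vectors $u_1,\dots,u_r\in\mathbb R^p$, where we put $u_a=0$ if $m_a=0$. Then $\psi_j=e\prod_a(x_j\cdot u_a)^{m_a}$, and (3) becomes

$$\lambda u_a=-e\sum_jg_j'(\psi_j)(x_j\cdot u_a)^{m_a-1}\prod_{b\ne a}(x_j\cdot u_b)^{m_b}\,x_j\qquad(m_a\ge1).$$

For an integer $m\ge0$, the power $t^m$ equals $|t|^m$ or $\operatorname{sign}(t)|t|^m$, according to the parity of $m$, with $0^0=1$. Both expressions are definable functions of the two real variables $t$ and $m$.

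Fix $e$ and the parities of the $m_a$. The solution sets then belong to one definable family in $\mathbb R^{rp}$, with real parameters $m_a$, $\lambda$, $x_j$ and $o^j$. Since $r\le2^{J-1}$, only finitely many families occur for given $J$ and $p$. ∎

The following lemma is the main step in the count.

**Lemma 6.** Fix $\delta\in(0,1/R)$. The following statements hold for all sufficiently large $N$, uniformly in $\lambda>0$ and in admissible words $\omega$ of type $\nu\in\Delta_\delta$.

(i) If $\lambda\le\Lambda(\nu)-\delta$, there is exactly one regular local minimizer with word $\omega$. Its Hessian is positive definite.

(ii) If $\lambda\ge\Lambda(\nu)+\delta$, there is none.

(iii) If $\lambda\ge\delta$, the multipliers of any regular local minimizer with word $\omega$ equal $c(\nu)+o(1)$.

**Proof.** *Step 1: reduction to $J$ variables.* For $s\in\mathbb R^J$ put

$$t_j=e^{s_j},\qquad\gamma=L_\nu^{-1}(s/N),\qquad W(s)=\big(v_{\sigma^k}(\gamma)\big)_{k=1}^N,\qquad F(s)=E(W(s)).$$

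Since $\omega$ is admissible and $v_{-\sigma}=-v_\sigma$, we have $\psi_j(W(s))=y_jt_j$. By (17),

$$\sum_kv_k\cdot dv_k=\sum_j\gamma_j\sum_kd\log|x_j\cdot v_k|=\sum_j\gamma_j\,ds_j .$$

Consequently

$$\partial_jF=\lambda\gamma_j-h_j(t_j),\qquad\nabla^2F=\frac\lambda NQ^{-1}-\operatorname{diag}\big(t_jh_j'(t_j)\big).\tag{23}$$

By (9) and (17), the regular stationary points with word $\omega$ are exactly the points $W(s)$ with $\nabla F(s)=0$. Their multipliers are $\gamma$. At such a point the Hessian form of $E$ in the direction $(z_1,\dots,z_N)$ is

$$\lambda\sum_kz_k^TA(v_k)z_k-\sum_jt_jh_j'(t_j)\Big(\sum_k\frac{x_j\cdot z_k}{x_j\cdot v_k}\Big)^2.\tag{24}$$

*Step 2: the outputs at a local minimizer are not small.* Let $\kappa>0$ be the minimum of all the functions $c_j(\cdot)$ on $\Delta_\delta$. Choose $a_j\in(0,\tau_j)$ with $h_j(a_j)>H_j-\delta\kappa/2$.

If $W(s)$ is a regular local minimizer of $E$, then $s$ is a local minimizer of $F$. By (21), $(Q^{-1})_{jj}\le\gamma_j/\delta$. Hence (23) gives

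$$0\le\partial_j^2F\le\frac{h_j(t_j)}{\delta N}-t_jh_j'(t_j).$$

The ratio $th_j'(t)/h_j(t)$ is positive on $(0,a_j]$ and tends to $1$ as $t\to0$. It thus has a positive lower bound there. For large $N$ we conclude that $t_j\ge a_j$ for all $j$.

Call $s$ a *candidate* if $t_j\ge a_j$ for all $j$, and $\partial_iF(s)=0$ for every $i$ with $t_i>\tau_i$. We have shown that every regular local minimizer comes from a candidate.

*Step 3: two kinds of candidates.* Let $s$ be a candidate and put $\mu=\|s\|_\infty$. If $\mu\le\sqrt N$, then Lemma 3 and the compactness of $\Delta_\delta$ give

$$\gamma=c(\nu)+o(1).\tag{25}$$

Suppose instead that $\mu>\sqrt N$. The coordinates of $s$ are bounded below, so for large $N$ we have $\mu=s_i$ for an index with $t_i>\tau_i$. Since $h_i(t)\le te^{-t}$ for $t>0$,

$$\lambda\gamma_i=h_i(e^\mu)\le\exp(\mu-e^\mu).$$

By (22), $|\log\gamma_j|\le C_2(1+\mu)$ for all $j$. Therefore

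$$\max\{\lambda,\lambda\gamma_1,\dots,\lambda\gamma_J\}\le\exp\big(\mu-e^\mu+2C_2(1+\mu)\big)=o(1).\tag{26}$$

Both error terms are uniform in $\lambda$ and $\omega$.

If $\lambda\ge\delta$, then (26) is impossible for large $N$. So (25) holds, which proves (iii). In case (ii), choose $j$ with $\Lambda(\nu)c_j(\nu)=H_j$. At a regular local minimizer we would have

$$h_j(t_j)=\lambda\gamma_j\ge(\Lambda(\nu)+\delta)\gamma_j\ge H_j+\delta\kappa-o(1)>H_j .$$

This contradiction proves (ii).

*Step 4: proof of (i).* Let $\lambda\le\Lambda(\nu)-\delta$. Under (25) we have $\lambda\gamma_j\le H_j-\delta\kappa+o(1)$, and under (26) we have $\lambda\gamma_j=o(1)$. In both cases $\lambda\gamma_j<h_j(a_j)$ for large $N$. Thus every candidate satisfies

$$\partial_jF(s)<0\qquad\text{whenever }t_j\le\tau_j.\tag{27}$$

It follows that all regular local minimizers come from the closed convex set

$$B=\{s\in\mathbb R^J:\tau_j\le t_j\le T_j\text{ for all }j\}.$$

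By (23), $F$ is strictly convex on $B$. This proves uniqueness.

For existence, the inequality of arithmetic and geometric means gives

$$F(s)\ge\frac\lambda2\sum_k\|v_k\|^2\ge\frac{\lambda N}{2\|x_j\|^2}\,e^{2s_j/N}\qquad\text{for each }j.$$

Hence $F$ attains its minimum on $B$, say at $s$. No coordinate has $t_j=T_j$, because there $\partial_jF=\lambda\gamma_j>0$. So $s$ is a candidate. By (27), no coordinate has $t_j=\tau_j$ either. Thus $s$ is an interior point of $B$, and $W(s)$ is a regular stationary point. Since all $h_j'(t_j)<0$, the form (24) is positive definite. ∎

We can now prove the theorems.

**Proof of Theorem 1.** Part (i) is Lemma 4(i). Together with Lemma 5 it shows that $\Omega$ has at most $C_3R^N$ components. The group $\Gamma$ acts on words and permutes the sets $\Omega_\omega$ accordingly. The words of one type form at most two orbits, and there are $\binom{N+r-1}{r-1}$ types. This proves (ii).

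For (iii), fix $Z\subset\{1,\dots,J\}$. Let $\mathcal S_Z$ be the definable set of pairs $(W,o)$ such that $W$ is stationary for the targets $o$ and $\{j:\psi_j=0\}=Z$. Map $\mathcal S_Z$ to $\mathbb R^J$ by recording $o^j$ for $j\in Z$ and $c_j$ for $j\notin Z$.

We claim that this map has finite fibers. The recorded values determine $c$, since $c_j=0$ on $Z$. For a unit $v_k$, let $V$ be the intersection of those $x_j^\perp$ that contain it, with $V=\mathbb R^p$ if there are none. There are finitely many possibilities for $V$. Let $\pi$ be the orthogonal projection onto $V$. If $c_j=0$, then (4) gives $b_{kj}=0$ or $\pi x_j=0$. Projecting (3), we get

$$v_k=\sum_{c_j\ne0}\frac{c_j\,\pi x_j}{\pi x_j\cdot v_k}.$$

By Lemma 1(i), this leaves finitely many possibilities for $v_k$, and hence for $W$. The remaining targets are then determined by $\lambda c_j=\psi_jg'(\psi_j)(o^j-g(\psi_j))$. This proves the claim.

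By the fiber dimension theorem for definable sets [18], $\dim\mathcal S_Z\le J$. Apply the same theorem to the projection $(W,o)\mapsto o$. The targets with an infinite fiber form a set of dimension less than $J$, which has measure zero. Taking the union over $Z$ proves (iii). ∎

**Proof of Theorem 2.** We first count admissible words. For $I\subset\{1,\dots,J\}$ write $\chi_I(\sigma)=\prod_{j\in I}\sigma_j$. By orthogonality of characters, their number is

$$2^{-J}\sum_I\chi_I(y)\Big(\sum_{\sigma\in\mathcal T}\chi_I(\sigma)\Big)^N.$$

For $I=\emptyset$ the inner sum is $R$. If $j\in I$, two chambers adjacent across $j$ cancel, so the inner sum has modulus at most $R-2$. The number of admissible words is therefore

$$2^{-J}R^N+O\big((R-2)^N\big).\tag{28}$$

Choose $\delta>0$ so small that the set $U=\{\nu\in\bar\Delta:\|\nu-\bar\nu\|_\infty\le\delta\}$ lies in $\Delta_\delta$, and $|\Lambda-\lambda_c|\le\varepsilon-\delta$ on $U$. In a uniformly random word, $2N\nu_\sigma$ is binomial with parameters $N$ and $1/r$. By Hoeffding's inequality, at most $Re^{-8\delta^2N}R^N$ words have type outside $U$.

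By Lemmas 4(ii) and 5, all but at most $C_3Re^{-8\delta^2N}R^N$ of the components counted by $M_N$ contain a regular local minimizer with type in $U$.

Let $N$ be large. If $\lambda\ge\lambda_c+\varepsilon$, Lemma 6(ii) says that no such minimizer exists. This gives (12). If $\lambda\le\lambda_c-\varepsilon$, Lemma 6(i) gives exactly one for each admissible word with type in $U$. Each has positive definite Hessian, so it is a component of $\Omega$ by itself. It has $r$ units up to sign and satisfies $y_j\psi_j>0$. Together with (28), this gives (11) and the statement following it. The finitely many smaller $N$ are absorbed into $C$ by Theorem 1(ii).

For the last assertion, take $\delta\le\lambda$ as well. By Lemma 6(iii), the units of these minimizers are $v_\sigma(c(\nu))+o(1)$ with $\nu\in U$. By continuity they lie within $\eta$ of $v_\sigma(c(\bar\nu))$ when $\delta$ is small and $N$ is large. ∎

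**Proof of Theorem 3.** Identify a type with its vector $m\in\mathbb Z_{\ge0}^r$ of multiplicities of the pairs $\pm\sigma$, so that $\sum m_a=N$. Consider the homomorphism

$$m\longmapsto\prod_{\pm\sigma}\sigma^{m_{\pm\sigma}}\in\{\pm1\}^J/\{\pm(1,\dots,1)\}.$$

A type has an admissible word exactly when its image is the class of $y$, since changing the sign of one letter corrects the overall sign. Call such a type admissible. Two admissible words of the same type differ by a permutation and sign changes. The number of sign changes is even, because their products agree. So they lie in one $\Gamma$-orbit.

The homomorphism is already onto when restricted to the lattice $\{m\in\mathbb Z^r:\sum m_a=0\}$. Indeed, the product of two chambers adjacent across $j$ has $-1$ only in entry $j$. Hence the admissible types are the nonnegative points of a coset of a fixed sublattice of index $2^{J-1}$.

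If $\varphi$ is continuous at $\lambda$, the set $\{\Lambda=\lambda\}$ has volume zero. So does the boundary of $\{\Lambda>\lambda\}$. By Riemann sums, the number of admissible types in $\{\Lambda>\lambda\}$ is

$$\big(2^{1-J}\varphi(\lambda)+o(1)\big)\binom{N+r-1}{r-1}.\tag{29}$$

Apply Lemma 4(ii) with $U=\{\nu\in\Delta_\delta:|\Lambda(\nu)-\lambda|\ge\delta\}$. By Lemma 6, each admissible type in $U$ gives exactly one orbit of regular local minimizers if $\Lambda>\lambda$, and none otherwise. These points are isolated in $\Omega$, and different types give different orbits. By Lemma 5, each type outside $U$ contributes at most $2C_3$ orbits of components.

The types outside $U$ lie in the closed set

$$\{\nu\in\bar\Delta:\min_\sigma\nu_\sigma\le\delta\}\cup\{\nu\in\Delta_\delta:|\Lambda(\nu)-\lambda|\le\delta\}.$$

The upper limit of their fraction among all types is at most the relative volume of this set, which tends to zero with $\delta$. So $K_N(\lambda)$ differs from (29) by $o(N^{r-1})$. This proves (13).

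Finally, the first bound in (22) gives $c_j(\nu)\le e^{C_1}$ on all of $\Delta$. Hence $\varphi(\lambda)=1$ for $\lambda<e^{-C_1}\min_jH_j$. ∎

**Proof of Theorem 4.** We prove that, for all positive $c$,

$$\prod_{\sigma\in\mathcal T}|x_j\cdot v_\sigma(c)|=D_j\,c_j^{\alpha}\Big(\sum_ic_i\Big)^{r-\alpha}.\tag{30}$$

The proof applies to any vectors $x_i$ satisfying (A1) and (A3), since Lemma 1 uses no normalization of them.

*Step 1: the form of the product.* Let $\mathcal U$ be the set of $c\in(\mathbb C\setminus\{0\})^J$ for which (17) has $R$ solutions. By the proof of Lemma 1(iii), it contains the complement of a hypersurface. On $\mathcal U$ put $P(c)=\prod_v(x_j\cdot v)^2$, with the product over all solutions. By Lemma 1(iv), $P$ is holomorphic. By Lemma 1(i), $|P(c)|\le C\|c\|^R$. The Riemann extension theorem and Liouville's theorem show that $P$ extends to a polynomial. It is homogeneous of degree $R$, because $v_\sigma(tc)=\sqrt t\,v_\sigma(c)$ for $t>0$.

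Suppose that $P(c^0)=0$. Then there is a sequence $c\to c^0$ in $\mathcal U$, with solutions $v\to v^0$, such that $x_j\cdot v^0=0$. If $v^0=0$, then $\sum c_i^0=0$ by Lemma 1(i).

If $v^0\ne0$, then by (A3) the vectors $x_i$ with $x_i\cdot v^0=0$ number at most $p-1$ and are independent. Choose $z$ with $x_j\cdot z=1$ and orthogonal to the others among them. Multiplying (17) by $z$ shows that $c_j/(x_j\cdot v)$ stays bounded. So $c_j^0=0$.

Thus the only possible irreducible factors of $P$ are $c_j$ and $\sum c_i$. The left side of (30) therefore equals $D\,c_j^{\beta}(\sum c_i)^{r-\beta}$ for some $D>0$ and some $\beta$.

*Step 2: preparation for two limits.* The numbers $D$ and $\beta$ are determined by the values of this product at two fixed positive vectors $c$, so they depend continuously on $x_j$. The same is true of $D_j$. We may therefore assume that $x_j$ avoids any given finite collection of hyperplanes.

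For $I\not\ni j$ with $|I|\le p-1$, write

$$x_j=z_I+\sum_{i\in I}\mu_{I,i}x_i,\qquad z_I\perp x_i\quad(i\in I).$$

Then $\|z_I\|^2=G_{I\cup\{j\}}/G_I$. We assume that all $\mu_{I,i}\neq0$, and that $x_l\cdot z_I\ne0$ for $l\notin I\cup\{j\}$. Let $\Phi^0$ be the function (6) with $c_j=0$ and all other coefficients equal to $1$. We also assume that none of its critical points lies on $x_j^\perp$. Each of these requirements excludes one hyperplane of vectors $x_j$.

If positive coefficients $c$ tend to $c^0\ge0$, then $v_\sigma(c)$ tends to the unique minimizer of $\Phi_{c^0}$ on the closure of $\sigma$, where terms with zero coefficient are omitted. To see this, pass to the limit in $\Phi_c(v_\sigma(c))\le\Phi_c(z)$ for $z\in\sigma$. The points $v_\sigma(c)$ are bounded, so the terms with vanishing coefficients have nonnegative lower limit.

*Step 3: the exponent.* Let $c_j\to0$ with the other coefficients equal to $1$. The function $\Phi^0$ has one critical point in each of the $R'=2\sum_{i=0}^{p-1}\binom{J-2}{i}$ chambers formed without $x_j^\perp$. For the $R'$ chambers $\sigma\in\mathcal T$ containing these points, $x_j\cdot v_\sigma$ has a nonzero limit.

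For each remaining chamber, the limit of $v_\sigma$ is a point where $\Phi^0$ is finite and $\nabla\Phi^0\ne0$. The equation $\nabla\Phi^0(v_\sigma)=c_jx_j/(x_j\cdot v_\sigma)$ then shows that $|x_j\cdot v_\sigma|/c_j$ has a finite positive limit. Hence $\beta=R-R'=\alpha$.

*Step 4: the constant.* Keep $c_j=1$ and let the other coefficients tend to zero. Then $D=\prod_\sigma|x_j\cdot\bar v_\sigma|$, where $\bar v_\sigma$ minimizes $\frac12\|v\|^2-\log|x_j\cdot v|$ on the closure of $\sigma$. Put $I=\{i:x_i\cdot\bar v_\sigma=0\}$. Then $j\notin I$ and $|I|\le p-1$. The necessary and sufficient condition for a minimum is

$$\bar v_\sigma-\frac{x_j}{x_j\cdot\bar v_\sigma}=\sum_{i\in I}\rho_i\sigma_ix_i,\qquad\rho_i\ge0 .$$

Projecting orthogonally to the $x_i$, $i\in I$, gives $\bar v_\sigma=e\,z_I/\|z_I\|$ with $e=\pm1$. Consequently $|x_j\cdot\bar v_\sigma|=\|z_I\|$, and

$$\sigma_i=-e\operatorname{sign}\mu_{I,i}\quad(i\in I),\qquad\sigma_l=e\operatorname{sign}(x_l\cdot z_I)\quad(l\notin I).$$

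Conversely, for any pair $(I,e)$ these signs define a chamber, because the $x_i$, $i\in I$, are independent. The point $e\,z_I/\|z_I\|$ satisfies the minimum condition for that chamber. So $\sigma\mapsto(I,e)$ is a bijection, and $D=\prod_I\|z_I\|^2=D_j$. This proves (30).

At $c=c(\bar\nu)$ the left side of (30) equals $1$ for every $j$. Solving these equations gives

$$c_j(\bar\nu)=D_j^{-1/\alpha}\Big(\sum_iD_i^{-1/\alpha}\Big)^{\alpha/r-1}.$$

Substitution in (10) yields (15). ∎

## V. CONCLUSION

The inner-penalty forces the summing units of a stationary pi-sigma network to coincide, up to sign, in at most $R/2$ groups. This makes the local minima countable to leading order. There are asymptotically $2^{-J}R^N$ of them below the critical penalty and exponentially fewer above it. Up to symmetry their number is polynomial in $N$. The finiteness assumption of [3] holds for almost all targets under (A1), and the counts of components hold for all targets allowed by (A2). The proofs use only the form (2) of the error function, so they also cover ordinary weight decay, with $x_j=\xi^j$.

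We have not treated the critical value $\lambda=\lambda_c$ in Theorem 2, or decided whether $\Omega$ is finite for every target vector. The counts also give equal weight to all local minima. How often a training algorithm reaches each of them is a separate question.
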